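# Decentralized Preference-Based Reinforcement Learning under Byzantine Attacks: An Optimal Stationarity Bound without Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative agents that learn from private comparisons along one shared trajectory while up to $H$ peers are Byzantine. The existing guarantee bounds the average squared gradient mapping by $4\delta^2$, where $\delta$ sums aggregation, critic-approximation, occupancy and reward-misspecification errors. We show that only the first is needed when the objective's initial law is known and absolutely continuous with respect to the stationary law. Our algorithm attains $(\kappa\zeta)^2$ almost surely, where $\zeta$ measures disagreement among the $n$ honest advantage functions. Here $\kappa=1$ on every $(2H+1)$-robust digraph, and $\kappa=H/n$ if the graph is undirected and known. No algorithm has a coefficient below $H/n$. Utilities are arbitrary measurable functions within a known envelope, the state space may be unbounded, and no features, excitation conditions or resets are used. The main tool is a series that recovers advantages from the log-odds of successive segment comparisons. Without absolute continuity we prove a bound with one additional occupancy term, and show that this term can be unavoidable.

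## 1 Introduction

### 1.1 Motivation

Anonymous (2027) introduced a model of cooperative control with private preference labels, Byzantine peers and unbounded states. Their algorithm, PARC, learns linear reward models and linear critics. Its main guarantee (their Theorem 3, extended in their Appendix F) is

$$
\limsup_{K\to\infty}\frac{\sum_{k\le K}a_k\|G_h(\theta_k)\|^2}{\sum_{k\le K}a_k}\le4\delta^2,\qquad
\delta=\epsilon_{\rm ac}+\sup_\theta\{S_\theta(E_r+\gamma C_\lambda E_V)+b_{\rm occ}(\theta)\}+\epsilon^{\rm ac}_{\rm pref}. \tag{1}
$$

Here $G_h$ is the gradient mapping of the discounted team objective and $a_k$ are the actor step sizes. The four terms account for aggregation, critic approximation, occupancy mismatch and reward misspecification. The last three can be positive with no attacker and identical utilities. The explicit certificate for the first grows exponentially in the number of agents.

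We ask which of these errors belong to the problem itself. The question is delicate because comparisons are scarce and indirect. A segment pair receives one label per agent and may never recur. The label concerns a difference of sums of utilities, and the system cannot be restarted from the law that defines the objective.

### 1.2 Related Work

Resilient policy evaluation and actor–critic methods reach neighborhoods of linear-approximation targets (Wu et al., 2021; Ye et al., 2024). Some error is unavoidable under heterogeneous rewards (Hairi et al., 2024). Lee & Panagou (2026) recover the attack-free limits when only links are attacked. They use finite spaces, numerical rewards, linear critics and a stationary-distribution surrogate for the gradient.

That surrogate is biased for the discounted objective (Nota & Thomas, 2020), and the bias remains in recent guarantees (Wang et al., 2025; Dong et al., 2026). Che et al. (2023) correct it using trajectories restarted from the initial law. We instead integrate a regression estimate against that law. This idea comes from estimation under covariate shift (Portier et al., 2023); see Azaïs et al. (2018) for Markovian designs. Our regressions are classical partitioning estimates (Györfi et al., 2002).

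Skalse et al. (2023) study which properties of a reward are determined by comparisons. Zhang & Ying (2025) avoid reward models by inverting the preference link, using episodic trajectories and repeated queries on a pair. We also invert the link. The additional step is to undo the segment differencing along a continuing trajectory.

Our communication tools are known: trimming on robust graphs (LeBlanc et al., 2013), its TPSC variant (Anonymous, 2027), Byzantine broadcast (Dolev, 1982) and trimmed means (Yin et al., 2018). The $H/n$ lower bound adapts a standard indistinguishability argument (Karimireddy et al., 2022).

### 1.3 Our Contributions

**Setting.** We keep the feedback, execution and attack model of PARC, but allow utilities outside every finite feature span.

**Algorithm.** Logit Inversion with Resilient Aggregation (LIRA) converts each agent's labels into a private advantage estimate. Agents aggregate these estimates and reweight the observed trajectory toward the initial law.

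**Guarantees.** We prove an inversion formula that needs no excitation (Theorem 1), accuracy of the resulting actor direction (Theorem 2), and the stationarity bound $(\kappa\zeta)^2$ (Theorem 3). Theorem 4 shows that the coefficient $H/n$ cannot be lowered and that absolute continuity cannot be dropped. One of our lemmas also reduces the constant $4$ in (1) to $1$ for PARC itself.

## 2 Problem Formulation

### 2.1 System Model and Private Preferences

State and action spaces are standard Borel. There are $n$ honest agents, forming the set $\mathcal N^+$, and at most $H$ Byzantine agents. In state $s_t$ a shared switch $B_t\sim\mathrm{Bernoulli}(\varepsilon(s_t))$ is drawn. Honest agent $i$ plays $\pi_i(\cdot\mid s_t;\theta_i)$ if $B_t=1$, and a fixed safe policy otherwise. The parameter $\theta$ lies in a compact convex product $\Theta=\prod_i\Theta_i$. Byzantine actions follow a state-Markov policy with predictable index $\varpi_t$.

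All agents observe $x_t=(s_t,B_t,\mathbf a_t)$, where $\mathbf a_t$ is the joint action, and $Z_t=(x_t,s_{t+1})$. Write $\vartheta=(\theta,\varpi)$. Given the history $\mathcal F_t$, the transition $Z_t$ has law $Q_{\vartheta_t}(s_t,\cdot)$. At fixed $\vartheta$, let $P_\vartheta$ be the state kernel and $\rho_\vartheta$ its invariant law. Let $\mathbb P_\vartheta,\mathbb E_\vartheta$ refer to the stationary trajectory, and let $\mu_\vartheta$ be the law of $x_0$. Expectations given $s_0$ or $x_0$ are defined everywhere by the kernels.

Agent $i$ has an unknown measurable utility $r_i(Z)$. A comparison involves two segments of length $H_p$ whose starting times differ by $\Delta\ge H_p$. Put $L_p=\Delta+H_p$. For a comparison discount $\gamma_p\in(0,1]$, define

$$
\Lambda_{i,t}=\Lambda_i(Z_t,\dots,Z_{t+L_p-1})=\sum_{u<H_p}\gamma_p^u\,[r_i(Z_{t+u})-r_i(Z_{t+\Delta+u})].
$$

For each $t$ divisible by $L_p$, agent $i$ receives a private binary label once both segments are complete. Given the history, the labels are independent across agents, with means $(1+e^{-\beta_p\Lambda_{i,t}})^{-1}$. The constant $\beta_p>0$ is known.

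### 2.2 Cooperative Objective and Byzantine Agents

Bars denote honest averages, and $\operatorname{osc}_iz_i=\max_{i\in\mathcal N^+}z_i-\min_{i\in\mathcal N^+}z_i$. For an initial law $\nu$, define

$$
\mathbb D^\nu_\vartheta[f]=(1-\gamma)\sum_{t\ge0}\gamma^t\int\mathbb E_\vartheta[f(Z_t)\mid s_0=s]\,\nu(ds),\qquad
\mathcal J(\theta;\varpi)=\mathbb D^\nu_\vartheta[\bar r],
$$

where $\gamma\in(0,1)$. The score $\ell_\theta(x)$ stacks the blocks $\ell_i=B\nabla_{\theta_i}\log\pi_i(\mathbf a_i\mid s;\theta_i)$. Agent $i$'s advantage is

$$
A_{i,\vartheta}(x)=\sum_{t\ge0}\gamma^t\big(\mathbb E_\vartheta[r_i(Z_t)\mid x_0=x]-\mathbb E_\vartheta[r_i(Z_t)\mid s_0=s]\big).
$$

We measure heterogeneity by

$$
\zeta^\nu(\vartheta)=\sup_{\|v\|=1}\mathbb D^\nu_\vartheta\big[\,|v^\top\ell_\theta|\operatorname{osc}_iA_{i,\vartheta}\big]. \tag{2}
$$

It scales linearly with utility differences and ignores additive constants.

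The communication digraph is $(2H+1)$-robust: of any two disjoint nonempty vertex sets, one contains a vertex with at least $2H+1$ in-neighbors outside its set. Byzantine messages may depend on the entire history and on the receiver.

## 3 LIRA: Logit Inversion with Resilient Aggregation

### 3.1 Policy Execution and Local Learning

**Inversion coefficients.** Define $q$ and $(c_t)$ by

$$
q(z)=\sum_uq_uz^u=(1-z^\Delta)\sum_{u<H_p}(\gamma_pz)^u,\qquad
\sum_{t\ge0}c_tz^t=\frac1{(1-\gamma z)q(z)}. \tag{3}
$$

**Envelopes.** The agents know finite functions $F(x)\ge W(s)\ge1$ with $|r_i(Z)|\le F(x)+W(s')$. Hence $|\Lambda_{i,0}|\le E:=\sum_{u<L_p}[F(x_u)+W(s_{u+1})]$.

**Histograms.** Consider a standard Borel space with a finite measurable weight $w\ge1$, and fix a sequence of sets generating its $\sigma$-field. For $m\ge2$, let $l$ be the largest integer with $l2^l\le m$. Partition $\{w<2^l\}$ using the first $l$ generators and the shells $\{2^j\le w<2^{j+1}\}$, $0\le j<l$. This gives at most $m$ cells, common to all agents.

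Given $N=m^{10}$ pairs $(X_j,Y_j)$, call a cell *populated* if it contains at least $N/m^2$ of the $X_j$. The function $\mathrm{Hist}_w[Y\mid X]$ equals the mean response on each populated cell, and zero elsewhere. It is linear and monotone in the responses.

**Epochs.** Epoch $k\ge1$ holds $\theta_k$ fixed and uses the scale $m=m_k=L_p\lceil k^{1/50}\rceil$. It collects three batches of $N$ blocks. Each block has $m$ discarded transitions followed by $m+L_p$ recorded ones, which we index from zero. The trajectory is never reset.

From the first batch, agent $i$ estimates its log-odds. With $Y_i$ the label of the first recorded comparison in each block,

$$
\hat\Lambda_i=\operatorname{clip}_{[-E,E]}\Big(\beta_p^{-1}\operatorname{logit}\mathrm{Hist}_1[Y_i\mid Z_0,\dots,Z_{L_p-1}]\Big), \tag{4}
$$

where the logit is infinite at $0$ and $1$. On each block of the second batch, it computes

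$$
R_i=\sum_{t<m}c_t\hat\Lambda_i(Z_t,\dots,Z_{t+L_p-1}).
$$

It subtracts the batch mean to obtain $R_i^\circ$, and sets

$$
\hat A_i(x)=\mathrm{Hist}_F[R_i^\circ\mid x_0](x)-\mathrm{Hist}_W[R_i^\circ\mid s_0](s). \tag{5}
$$

### 3.2 Resilient Aggregation

A scalar protocol has *bias $\kappa$* if there are deterministic $\delta_m\to0$ with the following property. For all honest inputs $z_i$ and all attacks, the outputs $z_i'$ after $m$ rounds satisfy, for some $z^\circ$,

$$
|z^\circ-\bar z|\le\kappa\operatorname{osc}_iz_i,\qquad \max_i|z_i'-z^\circ|\le\delta_m\operatorname{osc}_iz_i. \tag{6}
$$

**Proposition 1 (Available protocols).** *On every $(2H+1)$-robust digraph, iterated TPSC has bias $1$. If the graph is undirected and known to the agents, relayed broadcast followed by a trimmed mean has bias $H/n$.*

The functions $\hat A_i$ are constant on a common partition with at most $(m+1)^2$ parts. During $m$ further transitions, the agents run the protocol on every part in parallel and obtain functions $\tilde A_i$. Agent $i$ then uses the third batch and its own score:

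$$
U_i=(1-\gamma)\sum_{t<m}\gamma^t\ell_i(x_t)\tilde A_i(x_t),\qquad
\hat g_{i,k}=\int\mathrm{Hist}_W[U_i\mid s_0]\,d\nu, \tag{7}
$$

$$
\theta_{i,k+1}=\Pi_{\Theta_i}\big[\theta_{i,k}+a_k\mathsf C_{\sqrt{m}}(\hat g_{i,k})\big].
$$

Here $\mathsf C_R$ is projection onto the ball of radius $R$, an expanding safeguard as in PARC. The step sizes satisfy $a_k\downarrow0$ and $\sum_ka_k=\infty$.

*Unweighted LIRA* takes $\hat g_{i,k}$ to be the batch mean of $U_i$. It does not use $\nu$.

## 4 Resilience Guarantees

### 4.1 Assumptions

Constants $C$ may change between occurrences and never depend on $\vartheta$, $m$ or time. The norm of a signed measure is its total variation.

**Assumption 1 (Execution).** The descriptors $\vartheta$ form a compact product metric space. For some $\varrho\in(0,1)$ and all $|f|\le W$,

$$
|P_\vartheta^tf(s)-\rho_\vartheta f|\le C\varrho^tW(s),\qquad
\|Q_\vartheta(s,\cdot)-Q_{\vartheta'}(s,\cdot)\|\le C\,d(\vartheta,\vartheta')W(s).
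$$

Along the run, $\sup_t\mathbb EW(s_t)<\infty$. Almost surely, $d(\varpi_{t+1},\varpi_t)\le C(t+1)^{-1/2}$ and $\varpi_t\to\varpi_\star$, where the limit may be random.

**Assumption 2 (Envelopes).** The functions of Section 3.1 satisfy

$$
\mathbb E[W(s')\mid x]\le CF(x),\qquad
\mathbb E_\vartheta[(1+\|\ell_\theta\|)F\mid s]\le CW(s),\qquad
\mathbb E_\vartheta[(1+\|\ell_\theta\|)^2F^2]\le C.
$$

**Assumption 3 (Objective).** We have $\nu W<\infty$, and $\ell_\theta(x)$ is continuous in $\theta$. For each $\varpi$, the objective is $C^1$ near $\Theta$ and obeys the policy-gradient formula $\nabla\mathcal J=\mathbb D^\nu_\vartheta[\ell_\theta\bar A_\vartheta]$.

Assumption 1 follows from conditions (37), (41) and (42) of Anonymous (2027) and their physical-policy condition. Indeed, their eventually nonincreasing, square-summable gains are $O(t^{-1/2})$. Their (41) is offered as a sufficient condition, and we require its unweighted consequence. The gradient formula is their Lemma 18.

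Assumption 2 replaces their moment conditions on features and is not formally implied by them. It covers their linear–quadratic model with Gaussian linear policies when stationary sixth moments are uniformly bounded: take $W=1+\|s\|^2$ and $F=C(W+\|\mathbf a\|^2)$, and use $\varepsilon(s)\le c/(1+\|s\|)$. We assume no linear utility, comparison excitation, critic excitation or reflection bound on $\Theta$.

### 4.2 Main Results

Assumptions 1–3 are in force throughout.

**Theorem 1 (Advantages from comparisons).** *For every $\vartheta$ and $x$, the series*

$$
\Psi_i(x)=\sum_{t\ge0}c_t\,\mathbb E_\vartheta[\Lambda_{i,t}\mid x_0=x]
$$

*converges absolutely, $|\Psi_i|\le CF$, and $A_{i,\vartheta}(x)=\Psi_i(x)-\mathbb E_\vartheta[\Psi_i(x_0)\mid s_0=s]$.*

The polynomial $q$ has zeros on the unit circle, so $c_t$ does not decay and can grow linearly. The series $\sum_tc_t\Lambda_{i,t}$ therefore need not converge along a trajectory. Mixing makes it converge after conditioning, which is why LIRA regresses before it aggregates.

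**Direction accuracy.** Call an epoch *ideal at $\vartheta$* if its recorded blocks are independent draws from $\mathbb P_\vartheta$. Given its data, let $\mathcal G$ be the compact set of stacked directions (7) obtainable from outputs satisfying (6). This set covers every message attack.

**Theorem 2 (Accuracy of the actor direction).** *For ideal epochs:*

*(a) There is a constant $C_0$ with $\Pr(\max_{g\in\mathcal G}\|g\|>C_0)\le C/m$ for all $\vartheta$ and $m$.*

*(b) Along any sequence with $m\to\infty$ and $\vartheta_m\to\vartheta$, where $\nu\ll\rho_\vartheta$,*

$$
\max_{g\in\mathcal G}\big\|g-\mathbb D^\nu_\vartheta[\ell_\theta\bar A_\vartheta]\big\|\le\kappa\zeta^\nu(\vartheta)+o_P(1).
$$

*Both parts hold for unweighted LIRA, with $\rho_\vartheta$ in place of $\nu$.*

**Policy stationarity.** Write $\mathcal J=\mathcal J(\cdot;\varpi_\star)$ and

$$
G_h(\theta)=\frac{\Pi_\Theta[\theta+h\nabla\mathcal J(\theta)]-\theta}{h},\qquad
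\mathcal E_h=\limsup_{K\to\infty}\frac{\sum_{k\le K}a_k\|G_h(\theta_k)\|^2}{\sum_{k\le K}a_k}.
$$

With suprema over $\vartheta\in\Theta\times\{\varpi_\star\}$, set

$$
\zeta=\sup\zeta^\nu(\vartheta),\qquad
\zeta_{\rm st}=\sup\zeta^{\rho_\vartheta}(\vartheta),\qquad
b_{\rm occ}=\sup\big\|(\mathbb D^{\rho_\vartheta}_\vartheta-\mathbb D^\nu_\vartheta)[\ell_\theta\bar A_\vartheta]\big\|.
$$

The last quantity is the supremum of the occupancy term in (1).

**Theorem 3 (Stationarity for the team objective).** *Use a protocol of bias $\kappa$ and fix $h>0$.*

*(a) If $\nu\ll\rho_{\theta,\varpi_\star}$ for all $\theta\in\Theta$, then LIRA satisfies*

$$
\mathcal E_h\le(\kappa\zeta)^2\quad\text{a.s.}
$$

*In particular, $\mathcal E_h\le(H\zeta/n)^2$ is attained on every known undirected $(2H+1)$-robust graph.*

*(b) For arbitrary, possibly unknown $\nu$, unweighted LIRA satisfies $\mathcal E_h\le(\kappa\zeta_{\rm st}+b_{\rm occ})^2$ a.s.*

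Part (a) needs no bound on the density $d\nu/d\rho$. If honest advantages coincide, it gives $\mathcal E_h=0$, and hence $\liminf_k\|G_h(\theta_k)\|=0$, under every admissible attack. Part (b) removes the approximation and misspecification terms of (1) without any coverage condition.

**Sharpness.** The next result applies to any algorithm that produces iterates $\theta_k$ from the stated information, with any deterministic weights $a_k>0$.

**Theorem 4 (Lower bounds).** *Let $h\le1$.*

*(a) Fix any graph on $n+H$ vertices, with $n>H$. If an algorithm guarantees $\mathcal E_h\le(\kappa'\zeta)^2$ a.s. on all instances covered by Theorem 3(a), where $\kappa'\ge0$, then $\kappa'\ge H/n$.*

*(b) For every pair of laws $\nu\not\ll\rho$, there are two instances with stationary law $\rho$, identical honest utilities and the same $b_{\rm occ}>0$, with the following property. Every algorithm, even one given $\nu$, has $\mathcal E_h\ge b_{\rm occ}^2$ with probability at least $1/2$ on one of them.*

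## 5 Conclusion

When the initial law is known and covered by the stationary law, disagreement among honest advantages is the only source of asymptotic error. On known undirected robust graphs its optimal coefficient is $H/n$.

These results have limits. They are asymptotic, and the epoch schedule was chosen for a short proof rather than for efficiency. The coefficient $H/n$ uses relaying, and we do not claim that $\kappa=1$ is optimal on a given digraph. Our worst-case bound is also not a run-by-run comparison with the realized aggregation shift of PARC.

## Guide to the Appendices

| Result | Proof | Supporting estimates |
|---|---|---|
| Theorem 1 | A.1 | None |
| Theorem 2 | A.2 | Histograms and continuity (Lemmas 1–2) |
| Theorem 3 | A.3 | Coupling and projection (Lemmas 3–4) |
| Theorem 4 | A.4 | None |
| Proposition 1 | B.1 | None |

## A Proofs of the Main Results

### A.1 Advantages from comparisons

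*Proof of Theorem 1.* The generating function in (3) equals

$$
\frac{1-\gamma_pz}{1-\gamma z}\cdot\frac1{1-z^\Delta}\cdot\frac1{1-(\gamma_pz)^{H_p}}.
$$

The first factor has absolutely summable coefficients, and the other two have coefficients in $[0,1]$. Thus $|c_t|\le C(t+1)$.

Let $\psi$ be any function of $L_p$ consecutive transitions with $|\psi|\le E$, and let $\psi_t$ be its shift by $t$. We claim that

$$
|\mathbb E_\vartheta[\psi_t\mid x_0=x]-\mathbb E_\vartheta\psi|\le C\varrho^tF(x). \tag{8}
$$

Assumptions 1–2 give $\rho_\vartheta W\le C$ and $P^u_\vartheta W\le CW$. Hence $f(s)=\mathbb E_\vartheta[\psi\mid s_0=s]$ satisfies $|f|\le CW$. For $t\ge1$, the difference in (8) is $\mathbb E[P_\vartheta^{t-1}f(s_1)-\rho_\vartheta f\mid x_0=x]$, and the claim follows from mixing and $\mathbb E[W(s_1)\mid x]\le CF(x)$. For $t=0$ it follows from $\mathbb E_\vartheta[E\mid x]\le CF(x)$.

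Put $y_t(x)=\mathbb E_\vartheta[r_i(Z_t)\mid x_0=x]-\mathbb E_\vartheta r_i$. By (8), $|y_t|\le C\varrho^tF$. Since $\Lambda_{i,t}=\sum_uq_ur_i(Z_{t+u})$ and $q(1)=0$, we have $\mathbb E_\vartheta[\Lambda_{i,t}\mid x]=\sum_uq_uy_{t+u}(x)$. The following double series is therefore absolutely bounded by $CF$, and (3) gives

$$
\Psi_i=\sum_t\sum_uc_tq_uy_{t+u}=\sum_j\Big(\sum_{t+u=j}c_tq_u\Big)y_j=\sum_j\gamma^jy_j .
$$

Subtracting the conditional mean given $s_0$ cancels the constant $\mathbb E_\vartheta r_i$ and leaves $A_{i,\vartheta}$. ∎

### A.2 Accuracy of the actor direction

*Proof of Theorem 2(a).* Condition on the first batch. Then $\hat\Lambda_i$ is a fixed function bounded by $E$. Minkowski's inequality gives $\mathbb E_\vartheta R_i^2\le Cm^4$. By (8),

$$
\big|\mathbb E_\vartheta[R_i\mid x_0=x]-\mathbb E_\vartheta R_i\big|\le C\sum_t(t+1)\varrho^tF(x)\le CF(x). \tag{9}
$$

The same bound holds given $s_0$, with $W$ in place of $F$.

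By Chebyshev's inequality, the batch mean of $R_i$ is within $1/m$ of $\mathbb E_\vartheta R_i$, except with probability $C/m$. On that event, centering at the true mean instead changes each histogram in (5) by at most $1/m$. Lemma 1(a) now shows that, with probability at least $1-C/m$,

$$
|\hat A_i|\le CF\quad\text{everywhere, for every honest }i. \tag{10}
$$

By (6), the same bound holds for every admissible $\tilde A_i$. The stacked response then satisfies $\|U\|\le CY$, where $Y=\sum_{t<m}\gamma^t\|\ell_\theta(x_t)\|F(x_t)$. The assumptions give $\mathbb E_\vartheta[Y\mid s_0]\le CW(s_0)$ and $\mathbb E_\vartheta Y^2\le C$. Apply Lemma 1(a) to $Y$ and integrate against $\nu$. For unweighted LIRA, apply Chebyshev's inequality to the batch mean of $Y$. ∎

*Proof of Theorem 2(b).* Place the ideal epochs on a product space. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We pass to subsequences without relabeling.

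*Step 1: log-odds.* The label regression function is bounded and does not depend on $\vartheta_m$. By Lemmas 1(b) and 2, its histogram converges to it in $\mathbb P_\vartheta$-measure, in probability. The limit takes values in $(0,1)$, where the logit is continuous. Clipping cannot increase the error, since $|\Lambda_i|\le E$. Along a subsequence we therefore have, almost surely, $\hat\Lambda_i\to\Lambda_i$ in $\mathbb P_\vartheta$-measure for all $i$. Condition on all first batches.

*Step 2: advantages.* Let $f_m(x)=\mathbb E_{\vartheta_m}[R_i\mid x_0=x]-\mathbb E_{\vartheta_m}R_i$. The signed measure $f_m\mu_{\vartheta_m}$ is the sum over $t<m$ of the $x_0$-marginals of

$$
c_t\big(\hat\Lambda_{i,t}-\mathbb E_{\vartheta_m}\hat\Lambda_i\big)\mathbb P_{\vartheta_m}.
$$

Lemma 2 gives $\mathbb E_{\vartheta_m}\hat\Lambda_i\to\mathbb E_\vartheta\Lambda_i=0$. For fixed $t$, it also shows that the marginal converges in total variation to $c_t\mathbb E_\vartheta[\Lambda_{i,t}\mid x_0]\,\mu_\vartheta$. By (8), the marginal has norm at most $C(t+1)\varrho^t$, uniformly in $m$. Summing over $t$ gives

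$$
\|f_m\mu_{\vartheta_m}-\Psi_i\mu_\vartheta\|\to0.
$$

In particular, no rate is needed in Step 1, although the number of terms grows. The $s_0$-marginals converge as well.

Apply Lemma 1(b) to both histograms in (5), using (9) and the centering bound that follows it. By Theorem 1, $\hat A_i\to A_{i,\vartheta}$ in $\mu_\vartheta$-measure, in probability. Along a further subsequence, almost surely, this convergence holds and (10) holds eventually. Condition also on all second batches.

*Step 3: directions.* Fix a unit vector $v$ and write $\ell=\ell_{\theta_m}$. By (6), every admissible output satisfies, at every $x$,

$$
\sum_iv_i^\top\ell_i\tilde A_i\le\phi_m:=v^\top\ell\;\frac1n\sum_i\hat A_i+\big(\kappa|v^\top\ell|+\delta_m\|\ell\|\big)\operatorname{osc}_i\hat A_i .
$$

The function $\phi_m$ does not depend on the messages and is bounded by $C\|\ell\|F$. It converges in $\mu_\vartheta$-measure to

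$$
\phi=v^\top\ell_\theta\bar A_\vartheta+\kappa|v^\top\ell_\theta|\operatorname{osc}_iA_{i,\vartheta}.
$$

Let $Y_m=(1-\gamma)\sum_{t<m}\gamma^t\phi_m(x_t)$. By monotonicity of the histogram, $v^\top g\le\int\mathrm{Hist}_W[Y_m\mid s_0]\,d\nu$ for every $g\in\mathcal G$.

The response $Y_m$ has bounded second moment, and its conditional mean given $s_0$ is bounded by $CW$. Apply Lemma 2 to each term and sum the geometric series. This verifies the hypotheses of Lemma 1(b) with limit

$$
f(s)=(1-\gamma)\sum_t\gamma^t\mathbb E_\vartheta[\phi(x_t)\mid s_0=s].
$$

The histogram thus converges to $f$ in $\rho_\vartheta$-measure, and hence in $\nu$-measure, in probability. It is bounded by $CW$ with probability tending to one. Since $\nu W<\infty$, dominated convergence along subsequences shows that its integral tends in probability to $\nu f=\mathbb D^\nu_\vartheta[\phi]$. Therefore

$$
\max_{g\in\mathcal G}v^\top\big(g-\mathbb D^\nu_\vartheta[\ell_\theta\bar A_\vartheta]\big)\le\kappa\zeta^\nu(\vartheta)+o_P(1).
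$$

For a finite $\epsilon$-net of the unit sphere, $\|e\|\le(1-\epsilon)^{-1}\max_vv^\top e$. Apply the last display on the net, and let $\epsilon\downarrow0$.

For unweighted LIRA, $v^\top g$ is at most the batch mean of $Y_m$. This converges in probability to $\rho_\vartheta f$ by Lemma 2 and Chebyshev's inequality, and the same conclusion follows. ∎

### A.3 Discounted-objective stationarity

*Proof of Theorem 3.* Let $\delta=\kappa\zeta$ in part (a) and $\delta=\kappa\zeta_{\rm st}+b_{\rm occ}$ in part (b). Write $S_K=\sum_{k\le K}a_k$ and $\mathrm{Av}_K(y)=S_K^{-1}\sum_{k\le K}a_ky_k$. Monotonicity gives $a_k/S_k\le1/k$. By Kronecker's lemma, $\mathrm{Av}_K(y)\to0$ a.s. in each of two cases:

1. $y_k\ge0$ and $\mathbb Ey_k\le Ck^{-c}$ for some $c>0$;
2. $(y_k)$ is a bounded martingale difference sequence.

Indeed, in both cases $\sum_k(a_k/S_k)y_k$ converges a.s.

Let $\tau_k$ be the start of epoch $k$ and $\xi_k$ the coupling error of Lemma 3. Case 1 gives $\mathrm{Av}_K(\xi)\to0$.

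*Large directions are negligible.* Put $O_k=\mathbf 1\{\|\hat g_k\|>C_0\}$. Theorem 2(a) and Lemma 3 give

$$
\mathbb E[\sqrt{m_k}\,O_k]\le C\sqrt{m_k}\,(m_k^{-1}+k^{-3/50})\le Ck^{-1/100}.
$$

Hence $\mathrm{Av}_K(\sqrt m\,O)\to0$ a.s.

*Inaccurate directions are negligible.* Because $\varpi_\star$ need not be adapted, we use a countable family of tests. Take $\varphi$ in a countable dense set of continuous vector fields on $\Theta$, and take a rational $b$. Put $I_k=\mathbf 1\{\|\hat g_k-\varphi(\theta_k)\|>b\}$. Then

$$
\mathbb E[I_k\mid\mathcal F_{\tau_k}]\le p_k+\xi_k,
$$

where $p_k$ is the probability that an ideal epoch at $(\theta_k,\varpi_{\tau_k})$ has $\max_{g\in\mathcal G}\|g-\varphi(\theta_k)\|>b$. By case 2, almost surely and for all $(\varphi,b)$ at once,

$$
\limsup_K\mathrm{Av}_K(I)\le\limsup_K\mathrm{Av}_K(p).
$$

Fix a sample path on which the preceding statements hold, and fix $\epsilon>0$. Choose $\varphi$ uniformly within $\epsilon$ of $\nabla\mathcal J$, and choose $b\in(\delta+2\epsilon,\delta+3\epsilon)$. Every subsequence of $(\theta_k,\varpi_{\tau_k})$ has a further subsequence converging to some $(\theta,\varpi_\star)$. Along it, $p_k\to0$ by Theorem 2(b). Thus $p_k\to0$, and $\mathrm{Av}_K(I)\to0$.

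*Ascent.* Put

$$
v_k=\frac{\theta_{k+1}-\theta_k}{a_k},\qquad D_k=\frac{\mathcal J(\theta_{k+1})-\mathcal J(\theta_k)}{a_k}.
$$

Suppose that $k$ is large and $I_k=O_k=0$. Then the safeguard is inactive, $\|v_k\|\le C_0$, and $\|\hat g_k-\nabla\mathcal J(\theta_k)\|\le\delta+4\epsilon$. Lemma 4, applied to the set $(\Theta-\theta_k)/a_k$, gives

$$
\|G_{a_k}(\theta_k)\|^2\le2\langle\nabla\mathcal J(\theta_k),v_k\rangle+(\delta+4\epsilon)^2=2D_k+(\delta+4\epsilon)^2+o(1).
$$

The last step uses uniform continuity of $\nabla\mathcal J$. The norm $\|G_h(\theta)\|$ is nonincreasing in $h$ (Beck, 2017, Theorem 10.9). Once $a_k\le h$, the bound therefore also holds for $G_h$.

In every epoch, $\|G_h(\theta_k)\|$ is bounded and $|D_k|\le C\|v_k\|\le C(1+\sqrt{m_k}\,O_k)$. So for all large $k$,

$$
\|G_h(\theta_k)\|^2\le2D_k+(\delta+4\epsilon)^2+o(1)+C\big(I_k+\sqrt{m_k}\,O_k\big).
$$

The sum $\sum_{k\le K}a_kD_k$ telescopes and is bounded. Averaging gives $\mathcal E_h\le(\delta+4\epsilon)^2$. Let $\epsilon\downarrow0$. ∎

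### A.4 Lower bounds

*Proof of Theorem 4.* In both parts $B_t\equiv1$. Only agent 1 has a nontrivial action, $u\sim N(\theta,1)$ with $\theta\in[-1,1]$. Take $W=1$ and $F=1+|u|+u^2/2$. Assumptions 1–3 then hold for the instances below. Whenever $\nabla\mathcal J(\theta)=y-\theta$ with $|y|\le1$, we have $G_h(\theta)=y-\theta$.

(a) Use a single state. Give agents $1,\dots,n$ the utility $-u^2/2$, and give the other $H$ agents the utility $u-u^2/2$. In the first instance the last $H$ agents are Byzantine. In the second, agents $2,\dots,H+1$ are. Byzantine agents simulate labels from their assigned utilities and follow the algorithm, so $(\theta_k)$ has the same law in both instances.

In the first instance, $\zeta=0$ and $G_h(\theta)=-\theta$. The guarantee forces $\mathrm{Av}_K(\theta^2)\to0$ a.s. In the second, $\ell_\theta=u-\theta$ and $\operatorname{osc}_iA_i=|u-\theta|$ (we may assume $H\ge1$), so $\zeta=1$. There $G_h(\theta)=H/n-\theta$, and consequently $\mathcal E_h=(H/n)^2$ a.s.

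(b) Choose a set $S_0$ with $\rho(S_0)=0<\nu(S_0)$. Let all states of the run be independent draws from $\rho$. Give every agent the utility $r^\pm=\pm\mathbf 1_{S_0}(s)u-u^2/2$. Then $\nabla\mathcal J^\pm(\theta)=\pm b-\theta$, where $b=(1-\gamma)\nu(S_0)=b_{\rm occ}$.

Almost surely the run never visits $S_0$, so the two instances can be coupled to have identical iterates. Since $(b-\theta)^2+(b+\theta)^2\ge2b^2$, we obtain $\mathcal E_h^++\mathcal E_h^-\ge2b^2$ a.s. One of the events $\{\mathcal E_h^\pm\ge b^2\}$ thus has probability at least $1/2$. ∎

## B Supporting Derivations

### B.1 Scalar communication

*Proof of Proposition 1.* In TPSC, a receiver discards the $H$ largest values above its own and the $H$ smallest below it, or all of them if there are fewer. The retained values, which include its own, span an interval inside the honest range. The output is a convex combination of points of this interval. Each retained value has weight at least a fixed $\omega>0$, the retention level times the least base weight. We use only these properties, and follow the argument of LeBlanc et al. (2013).

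Scale the initial honest range to $[0,1]$. Let $X_t$ and $Y_t$ be the honest agents whose values after $t$ rounds exceed $1-\omega^t/2$ and fall below $\omega^t/2$, respectively. An agent that retains a value at most $1-\omega^t/2$ lies outside $X_{t+1}$. Hence $X_{t+1}\subseteq X_t$, and likewise $Y_{t+1}\subseteq Y_t$.

Suppose both sets are nonempty. By robustness some agent, say in $X_t$, has $H+1$ honest in-neighbors outside its set. It retains one of their values and leaves the set. After $n$ rounds one of the sets is therefore empty, and the range has shrunk by the factor $1-\omega^n/2$. Taking any honest output as $z^\circ$ proves (6) with $\kappa=1$.

Now let the graph be undirected, with $M$ vertices. Robustness applied to two halves gives $M\ge4H+1$. Applied to two sides of a vertex cut, it gives connectivity at least $2H+1$. Dolev (1982) shows that in a known synchronous network with $M>3H$ and connectivity above $2H$, Byzantine broadcast is possible in a bounded number of rounds. That is, all honest agents obtain the same value from a sender, and it is the sender's input if the sender is honest.

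After every agent broadcasts, the honest agents share a list $y_1\le\dots\le y_M$ containing their inputs $z_1\le\dots\le z_n$. They output the mean $z^\circ$ of $y_{H+1},\dots,y_{M-H}$. Since $y_j\le z_j$ for $j\le n$ and $M-H\le n$,

$$
z^\circ\le\frac1{n-H}\sum_{j=H+1}^nz_j\le\bar z+\frac Hn(z_n-z_1).
$$

The lower bound is symmetric. For the finitely many $m$ too small to complete the broadcasts, agents output their inputs and we take $\delta_m=1$. ∎

### B.2 Regression under converging laws

**Lemma 1 (Histograms).** *At scale $m$, let the $N=m^{10}$ pairs be i.i.d. with $X\sim\mu_m$ and $\mathbb E[Y\mid X]=f_m(X)$. Suppose $|f_m|\le C_1w$ and $\mathbb EY^2\le C_1m^4$. Write $\hat f=\mathrm{Hist}_w[Y\mid X]$.*

*(a) With probability at least $1-C/m$, we have $|\hat f|\le(3C_1+1)w$ everywhere.*

*(b) If also $\|\mu_m-\mu\|\to0$ and $\|f_m\mu_m-f\mu\|\to0$ with $f\in L^1(\mu)$, then $\hat f\to f$ in $\mu$-measure, in probability.*

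*Proof.* Let $\alpha_m=f_m\mu_m$ and $\hat\alpha(A)=N^{-1}\sum_jY_j\mathbf 1_A(X_j)$, and let $\hat\mu$ be the empirical law of $X$. Consider the event that every cell satisfies

$$
|\hat\mu(A)-\mu_m(A)|\le\tfrac12m^{-2},\qquad|\hat\alpha(A)-\alpha_m(A)|\le\tfrac12m^{-2}.
$$

By Chebyshev's inequality and a union bound, it fails with probability at most $Cm^9/N=C/m$. Work on this event.

A populated cell has $\hat\mu(A)\ge m^{-2}$, so $\mu_m(A)\le\frac32\hat\mu(A)$. Its value $\hat f_A=\hat\alpha(A)/\hat\mu(A)$ therefore satisfies $|\hat f_A|\le\frac32C_1\sup_Aw+\frac12$. Since $\sup_Aw\le2\inf_Aw$, this proves (a).

For (b), put $\alpha=f\mu$. Then

$$
e_m:=\sum_A\big(|\hat\mu(A)-\mu(A)|+|\hat\alpha(A)-\alpha(A)|\big)\le\frac1m+\|\mu_m-\mu\|+\|\alpha_m-\alpha\|\to0.
$$

The unpopulated cells have total $\mu$-mass at most $e_m+1/m$. On a populated cell,

$$
|\mu(A)\hat f_A-\alpha(A)|\le|\hat f_A|\,|\mu(A)-\hat\mu(A)|+|\hat\alpha(A)-\alpha(A)|.
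$$

For fixed $j$, the sum over populated cells in $\{w<2^j\}$ is at most $C2^je_m$. Since $\mu(w\ge2^j)\to0$ as $j\to\infty$, the difference between $\hat f$ and the cell averages $\alpha(A)/\mu(A)$ tends to zero in $\mu$-measure. The partitions, completed by the sets $\{w\ge2^l\}$, are nested and generate the $\sigma$-field. By martingale convergence, those cell averages tend to $f$ almost everywhere. ∎

**Lemma 2 (Continuity).** *Let $\vartheta_m\to\vartheta$, and restrict all path laws to a fixed finite horizon. Then $\|\mathbb P_{\vartheta_m}-\mathbb P_\vartheta\|\to0$. If moreover $g_m\to g$ in $\mathbb P_\vartheta$-measure, $\sup_m\mathbb E_{\vartheta_m}g_m^2<\infty$ and $\mathbb E_\vartheta g^2<\infty$, then $\|g_m\mathbb P_{\vartheta_m}-g\mathbb P_\vartheta\|\to0$.*

*Proof.* Start both chains from $\rho_{\vartheta_m}$ and couple their transitions maximally. They separate within $t$ steps with probability at most $Ct\,d(\vartheta_m,\vartheta)$. Hence $\|\rho_{\vartheta_m}-\rho_\vartheta\|\le Ct\,d(\vartheta_m,\vartheta)+C\varrho^t$ for every $t$. The invariant laws converge, and the same coupling gives convergence of the path laws.

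Let $g^R$ denote $g$ clipped to $[-R,R]$. Then

$$
\|g_m\mathbb P_{\vartheta_m}-g\mathbb P_\vartheta\|\le C/R+R\,\|\mathbb P_{\vartheta_m}-\mathbb P_\vartheta\|+\mathbb E_\vartheta|g_m^R-g^R|.
$$

Let $m\to\infty$ and then $R\to\infty$. ∎

### B.3 Coupling and projected steps

**Lemma 3 (Epoch coupling).** *Let $\xi_k$ be the total variation distance between the conditional law of epoch $k$'s recorded blocks and used labels given $\mathcal F_{\tau_k}$, and their law in an ideal epoch at $(\theta_k,\varpi_{\tau_k})$. Then $\mathbb E\xi_k\le Ck^{-3/50}$.*

*Proof.* The epoch has length $T\le10m^{11}$, and $\tau_k+1\ge k$. Throughout the epoch, $d(\varpi_t,\varpi_{\tau_k})\le CTk^{-1/2}$. Couple it step by step with the chain frozen at $(\theta_k,\varpi_{\tau_k})$. By Assumption 1, the two separate with probability at most

$$
CT^2k^{-1/2}\sup_t\mathbb EW(s_t)\le Ck^{22/50-1/2}=Ck^{-3/50}.
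$$

In the frozen chain, consider a block that starts at $s$. After the $m$ discarded transitions, the law of its recorded part is within $C\varrho^mW(s)$ of the stationary law. Coupling the $3N$ blocks in turn with independent stationary copies therefore costs at most $Cm^{10}\varrho^m$ in expectation. This decays faster than any power of $k$. Labels can be coupled identically whenever the blocks agree. ∎

**Lemma 4 (Inexact projection).** *Let $\mathcal K\ni0$ be closed and convex, $p=\Pi_{\mathcal K}(g)$ and $v=\Pi_{\mathcal K}(g+e)$. Then $\|p\|^2\le2\langle g,v\rangle+\|e\|^2$.*

*Proof.* The projection inequalities give $\langle g,p\rangle\ge\|p\|^2$ and $\langle g+e-v,p-v\rangle\le0$. Hence

$$
\langle g,v\rangle\ge\|p\|^2+\langle e-v,p-v\rangle=\tfrac12\big(\|p\|^2+\|v\|^2+\|p-v+e\|^2-\|e\|^2\big).\qquad∎
$$

Take $\mathcal K$ to be the tangent cone of $\Theta$ at $\theta$, and $g=\nabla\mathcal J(\theta)$. Then $\|G_h(\theta)\|\le\|p\|$, so $\langle g,v\rangle\ge\frac12\|G_h(\theta)\|^2-\frac12\delta^2$ whenever $\|e\|\le\delta$. Substituting this for inequality (29) of Anonymous (2027), with the rest of their proof unchanged, improves $4\delta^2$ to $\delta^2$ in (1).
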